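# Three Classes Do Not Reduce to Two: Least Squares Is an Optimal Subroutine for Multi-class Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Kakade, Karampatziakis, Song and Valiant fit a $k$-class generalized linear model by repeated least-squares regressions with one fixed $d\times d$ matrix, avoiding Newton systems of size $dk\times dk$. We ask whether a stronger subroutine would need fewer calls. For three or more classes and high accuracy, it would not. Suppose a deterministic algorithm can solve, exactly, any convex problem on the same features with at most $k-2$ outputs. This includes weighted classification with $k-1$ classes. Logistic regression with $k$ classes still requires $\Omega_k(\min\{d,\sqrt\kappa\log(1/\epsilon)\})$ calls, where $1/\kappa$ bounds the fitted probabilities from below. Unweighted least squares with momentum attains the rate $\sqrt\kappa\log(1/\epsilon)$. We also classify smooth, strongly monotone links: a subroutine with $q$ outputs improves on linear convergence exactly when the link splits into blocks of size at most $q$.

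## 1. Introduction

This paper studies how far a multi-class fitting problem can be reduced to problems with fewer outputs. With $k$ classes and $d$ features, Newton's method works with a $dk\times dk$ Hessian. Practical solvers often avoid it by updating one class at a time, preconditioning with diagonal blocks, or calling a binary classifier.

Agarwal et al. (2014) take this economy to its limit. Their Generalized Least Squares algorithm only regresses residuals on the features, and it uses the same second-moment matrix in every step. Its rate does not depend on the conditioning of the data. It does depend on the conditioning of the link, which for the logistic model deteriorates exponentially as the scores grow.

With two classes this dependence is avoidable, because reweighting the examples turns a least-squares step into a Newton step. One might expect a similar remedy for more classes: a separate weighting for each pair, an adaptive output code, or exact binary fits in place of regressions. *Can any subroutine with fewer outputs do better than plain least squares?*

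**Our Contributions:** We give three results. First, we determine the deterministic complexity of high-accuracy $k$-class logistic regression, given a solver for arbitrary convex problems with at most $k-2$ outputs. Up to factors depending on $k$, the best strategy is either to run the fixed-matrix method with momentum or to read the entire data matrix.

Second, we obtain an exponential separation at every number of classes. For unit-norm features and weights of norm $\beta$, a solver with $k-1$ outputs needs $O(\beta\log(\beta/\epsilon))$ quadratic subproblems. A solver with one output fewer needs $e^{\Omega_k(\beta)}\log(1/\epsilon)$ subproblems, quadratic or not.

Third, we identify the links for which reductions do help. Either the link splits and at most $k$ calls give the exact answer, or $\Theta(\log(1/\epsilon))$ calls are needed. No intermediate behavior, such as quadratic convergence, occurs in the worst case.

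**Related Work:** Fixed majorizations of the multinomial Hessian go back to Böhning (1992), and class-by-class reweighting is used by Friedman et al. (2010). Agarwal et al. (2014) already observe that their method can be accelerated. Our upper bound is a routine adaptation of that remark; the contribution here is the lower bounds.

Lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ are classical for gradient oracles (Nemirovski and Yudin, 1983). Dereziński et al. (2026) and Shamir (2026) treat randomized algorithms that use matrix-vector products. Woodworth and Srebro (2016) and Arjevani and Shamir (2017) allow proximal or second-order access to individual terms of a sum. These bounds do not cover our oracle, which solves an entire regression problem, however ill-conditioned, in one call.

Closest in spirit is the work of Kyng and Zhang (2017), who show that two-commodity Laplacian systems are as hard as general linear systems. When the features form a graph incidence matrix, the three-class Hessian has exactly their form, while the binary Hessian is an ordinary Laplacian. Their result is a completeness theorem. Ours is an unconditional oracle bound with a matching rate, for every $k$. In the other direction, Chen et al. (2025) approximate multi-commodity flows using single-commodity solves.

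Our proofs borrow the resisting-oracle method of Nemirovski and Yudin, the reflection form of optimality conditions used in operator splitting (Lions and Mercier, 1979), and the log-determinant matrix mean (Sra, 2016).

## 2. Setting and Algorithms

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_i^T$, and let $\widehat\Sigma=X^TX/n$. For a convex potential $\Phi$ with link $g=\nabla\Phi$, the task is to minimize

$$\ell_n(W)=\frac1n\sum_{i=1}^n\big[\Phi(Wx_i)-y_i^TWx_i\big],\qquad W\in\mathbb R^{k\times d},$$

to additive accuracy $\epsilon$. The algorithm knows $\Phi$, the dimensions and the labels, and has unlimited computation. It reaches the features through the following oracle.

**Definition 1 (Query of width $q$).** A query is a convex function $F:\mathbb R^{d\times q}\times\mathbb R^{n\times q}\to\mathbb R$ such that, for every $X$ of rank $d$, $F(V,XV)\to\infty$ as $\|V\|\to\infty$. The oracle returns some minimizer $V$ of $F(V,XV)$, together with $XV$.

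Matrix norms are Frobenius unless marked otherwise. Queries may be adaptive, nonsmooth, and coupled across examples. Width one already includes:

- products with $X$ and $X^T$;
- least squares with arbitrary positive weights and arbitrary targets;
- binary logistic regression and support vector machines with arbitrary labels, nonnegative weights and offsets, under a ridge or lasso penalty of any positive size.

The logistic model has $\Phi(u)=\log\sum_a e^{u_a}$ and one-hot labels. Adding a constant to all scores does not change the loss. We therefore take scores in $\mathbb S=\{u\in\mathbb R^k:\sum_a u_a=0\}$, so a $k$-class problem has width $k-1$.

### 2.1. Warmup: Binary GLMs

A binary Newton step is a weighted ridge regression. More generally, a $k$-class Newton step is a quadratic query of width $k-1$. Known results then give a mild dependence on the size of the weights.

**Lemma 1.** *Suppose $\|x_i\|\le1$ and the logistic loss has a minimizer of norm at most $\beta$, where $\beta\ge2$. For $\epsilon\le1$, accuracy $\epsilon$ is attainable with $O(\beta\log(\beta/\epsilon))$ quadratic queries of width $k-1$.*

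*Proof.* Put $\lambda=\epsilon/\beta^2$, and let $W_\lambda$ minimize $\ell_n(W)+\frac\lambda2\|W\|^2$. Theorem 1 of Marteau-Ferey et al. (2019) minimizes this function to accuracy $\epsilon/2$ in $O((1+\|W_\lambda\|)\log(1/\lambda))$ regularized Newton steps. We have $\|W_\lambda\|\le\beta$, and the penalty costs at most $\epsilon/2$. ∎

### 2.2. Multi-class GLMs and Optimal Reductions

Call a dataset *$\kappa$-regular* if its logistic loss has a minimizer $W^*$ whose fitted probabilities are all at least $1/\kappa$.

The logistic link is not globally strongly monotone, so we modify it outside this range. Let $\phi$ be the $C^2$ function that equals $e^s$ on $[-\log\kappa,0]$ and has $\phi''(s)=\min\{1,\max\{e^s,1/\kappa\}\}$. Define $\tilde g(u)_a=\phi'(u_a-\theta)$, with $\theta$ chosen to make the entries sum to one.

> **Algorithm 1: Generalized Least Squares with Momentum**
>
> **Input:** labels, parameter $\kappa$. Set $W_0=U_0=0$.
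>
> **For** $t=0,1,\dots$
> $$W_{t+1}=U_t-\Big[\frac1n\sum_i(\tilde g(U_tx_i)-y_i)x_i^T\Big]\widehat\Sigma^{-1},$$
> $$U_{t+1}=W_{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(W_{t+1}-W_t).$$

Each iteration consists of $k$ unweighted scalar regressions. Our main result says that much stronger queries do not improve its rate.

**Theorem 1.** *Let $k\ge3$ and $1\le q\le k-2$. Let $d$ and $\kappa$ exceed a constant depending on $k$, and let $\epsilon\le\kappa^{-15}$. The least number of width-$q$ queries with which a deterministic algorithm can reach accuracy $\epsilon$ on every $\kappa$-regular dataset with $d$ features is*

$$\Theta_k\Big(\min\big\{d,\ \sqrt\kappa\,\log(1/\epsilon)\big\}\Big).$$

*Algorithm 1 attains the second term. The lower bound holds even if $\widehat\Sigma$ is diagonal and known.*

The hard instances have weights of norm only $O_k(\log\kappa)$. This gives a counterpart to Lemma 1.

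**Corollary 1.** *Let $k\ge3$, let $\beta$ be large in terms of $k$, and let $\epsilon\le e^{-\beta}$. On the datasets of Lemma 1, every deterministic algorithm with queries of width $k-2$ needs $e^{\Omega_k(\beta)}\log(1/\epsilon)$ queries in the worst case.*

The proofs are in the appendix, and the mechanism is as follows. Near the optimum, the fitting problem can be written as

$$w=\mathbf SRw+f.$$

Here $R$ reflects across the column space of $X$, and $\mathbf S$ acts on each example through a transform of its Hessian. For an example torn between two classes, this transform is close to the transposition of those classes. The solution is a series whose terms shrink by a factor $1-\Theta_k(\kappa^{-1/2})$.

An adversary can answer any convex query by disclosing $R$ on only $2q$ new directions, half of which it chooses freely. A query can then capture many terms of the series only if some nonzero subspace of scores, of dimension at most $q$, is nearly preserved by all transpositions. No such subspace exists, because permutations act irreducibly on $\mathbb S$.

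### 2.3. General Link Functions

The same obstruction applies beyond the logistic model.

**Definition 2 (Width of a link).** A *splitting* of $\Phi$ is a representation $\Phi(\Psi u)=\sum_b\Phi_b(u_{I_b})$, where $\Psi$ is invertible and the blocks $I_b$ partition the coordinates. The *width* of $\Phi$ is the smallest possible size of the largest block.

Coordinatewise multi-label links have width one. If the Hessians of $\Phi$ span all symmetric matrices, the width is $k$. An example is $\Phi(u)=\frac12\|u\|^2+\sqrt{1+\|u\|^2}$.

**Theorem 2.** *Let $\Phi\in C^3(\mathbb R^k)$ satisfy $\mu I\preceq\nabla^2\Phi\preceq LI$ with $\mu>0$. Consider all datasets with real vector labels satisfying $\|y_i\|\le Y$, where $Y$ is a constant that is large enough in terms of $\Phi$.*

1. *If $q$ is at least the width of $\Phi$, then $k$ queries of width $q$ find the exact minimizer.*
2. *Otherwise, the deterministic query complexity is $\Theta_{\Phi,Y}(\log(1/\epsilon))$ as $\epsilon\to0$. Unweighted least squares attains this bound.*

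## 3. Discussion

A fixed preconditioner appears to discard useful curvature information. Theorem 1 shows that, in the worst case, using this information requires a subroutine that treats all $k-1$ score directions jointly. Treating all but one of them gives no better rate than treating each separately and without weights.

The result concerns black-box reductions. It does not restrict an algorithm that reads $X$ and assembles the full Hessian, and reweighting can still help on particular datasets. We have not optimized the dependence on $k$ or the exponent $15$. The adversary requires determinism, and we leave randomized algorithms open.

## A. Appendix

### A.1. Answering a Convex Query

We construct a matrix $X\in\mathbb R^{N\times d}$ with orthonormal columns. A *state* consists of a subspace $\mathcal Q\subset\mathbb R^d$, a linear isometry $X_0:\mathcal Q\to\mathbb R^N$, and a subspace $\mathcal U\perp X_0\mathcal Q$. Write $\mathcal K=X_0\mathcal Q\oplus\mathcal U$. A matrix $X$ is *consistent* with the state if

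$$X^TX=I,\qquad X|_{\mathcal Q}=X_0,\qquad X^T\mathcal U=0.$$

A *frame* is a matrix with $q$ orthonormal columns. Suppose $A,B,Q$ are frames with $A^TB=0$, with $A,B\perp\mathcal K$, and with $Q\perp\mathcal Q$. They *extend* the state as follows: add the columns of $Q$ to $\mathcal Q$, set $X_0Q=(A+B)/\sqrt2$, and add the columns of $A-B$ to $\mathcal U$. Primes denote the extended spaces.

**Lemma 2.** *Suppose $\mathcal Q$ has codimension at least $q$ and $\mathcal K$ has codimension at least $2q$. For every query $F$ and every frame $B\perp\mathcal K$, there are an extension $(A,B,Q)$ and a matrix $V$ with columns in $\mathcal Q'$ such that $(V,X_0V)$ is a correct answer for every $X$ consistent with the extended state.*

*Proof.* We first check that $F$ has bounded sublevel sets on $\{(V,XV):X^TX=I\}$. Otherwise, take $\|V_j\|\to\infty$ with $F(V_j,X_jV_j)$ bounded above. Pass to a subsequence on which $V_j/\|V_j\|\to\bar V$ and $X_j\to\bar X$. By convexity and continuity, $F(t\bar V,t\bar X\bar V)$ is bounded above for $t\ge0$. This contradicts Definition 1.

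Assume for now that $F$ is differentiable. Minimize

$$F\Big(V_0+QC,\ X_0V_0+\tfrac1{\sqrt2}(A+B)C\Big)\tag{1}$$

jointly over $V_0$ with columns in $\mathcal Q$, over $C\in\mathbb R^{q\times q}$, and over the permitted frames $A,Q$. The minimum is attained, by the previous paragraph and compactness of the frames. At a minimizer, let $V=V_0+QC$, and let $G_1,G_2$ be the two partial gradients of $F$. We claim that

$$\operatorname{col}(G_1)\subset\mathcal Q',\qquad \operatorname{col}(G_2)\subset\mathcal K',\qquad G_1^Tv+G_2^TX_0v=0\quad(v\in\mathcal Q').\tag{2}$$

The third condition is stationarity in $V_0$ and $C$. For the second, take a unit vector $v\perp\mathcal K'$. For each unit $\omega\in\mathbb R^q$, the frame

$$A(\theta)=A+\big((\cos\theta-1)A\omega+v\sin\theta\big)\omega^T$$

is permitted. There are two cases.

- If $C$ is invertible, differentiating (1) at $\theta=0$ gives $v^TG_2C^T\omega=0$ for all $\omega$. Thus $v^TG_2=0$.
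- If $C$ is singular, choose $\omega$ with $\omega^TC=0$. The arguments of $F$ then do not depend on $\theta$, so every $A(\theta)$ gives a minimizer with the same gradients. Stationarity in $C$ gives $Q^TG_1+(A(\theta)+B)^TG_2/\sqrt2=0$ for all $\theta$. Differentiating this identity gives $v^TG_2=0$.

Rotating $Q$ toward a vector orthogonal to $\mathcal Q'$ proves the first condition in the same way.

For nonsmooth $F$, apply this argument to its convolutions with symmetric smooth mollifiers of shrinking support. These are convex, are at least $F$, and converge to $F$ locally uniformly. The minimizers in (1) and the gradients there remain bounded. A subsequential limit satisfies (2), with $(G_1,G_2)$ a subgradient of $F$ at $(V,X_0V)$.

Finally, a consistent $X$ satisfies $X^T\mathcal K'\subset\mathcal Q'$. By (2), the columns of $G_1+X^TG_2$ both lie in $\mathcal Q'$ and are orthogonal to it, so they vanish. By convexity, $V$ is a global minimizer. ∎

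### A.2. A General Lower Bound

Let $\Phi$ be convex and $C^3$ on $\mathbb R^m$, and fix points $u_1,\dots,u_r$. Assume that on the unit balls around these points the Hessian is at least $\mu I$ and is $L_2$-Lipschitz in operator norm, where $0<\mu\le1$ and $L_2\ge2$. Put

$$H_j=\nabla^2\Phi(u_j),\qquad S_j=(\lambda I-H_j)(\lambda I+H_j)^{-1}.$$

Suppose that $\lambda,\gamma>0$, $\rho\in(0,1)$ and $\nu\in(0,1]$ satisfy the following conditions.

**(a)** $\sum_jS_j=0$.

**(b)** $(1-\nu)I\preceq S_j^2\preceq\rho^2I$ for every $j$.

**(c)** For all $\Xi\in\mathbb R^{q\times m}$ and all $M_j\in\mathbb R^{q\times q}$ with $\|M_j\|_{\rm op}\le\sqrt r$,
$$\frac1r\sum_j\|\Xi S_j-M_j\Xi\|^2\ge\gamma\|\Xi\|^2.$$

Let $h=\max\{1,\lambda+\max_j\|H_j\|_{\rm op}\}$. For an integer $T\ge m$, define

$$N=r(2qT+3),\qquad d=r(qT+2),\qquad D=\frac{(1-\rho)^3}{3h}e^{-\nu T/\gamma}.$$

Divide $N$ examples into $r$ consecutive groups of equal size, and let $j(i)$ be the group of example $i$. Let $z=(e_1-e_2)/\sqrt2\in\mathbb R^N$, and let $\xi\in\mathbb R^m$ be a unit vector. Use the labels

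$$y_i=\nabla\Phi(u_{j(i)})+\tau z_i\xi,\qquad\text{for any }\tau\in\Big[\frac{\mu^3D}{4L_2},\frac{\mu^3D}{2L_2}\Big].\tag{3}$$

Let $Z^0\in\mathbb R^{N\times m}$ have rows $u_{j(i)}^T$.

**Proposition 1.** *For every deterministic algorithm making at most $T-m$ queries of width $q$, there is an $X$ with $X^TX=I$ on which its excess loss is at least*

$$\frac{\mu^7D^4}{512L_2^2N}.$$

*The first $r$ columns of $X$ are the normalized group indicators. The optimal score matrix is within $1/4$ of $Z^0$.*

*Proof.* Append $m$ queries of the form $\|V-V_0\|^2$ that compute the scores $\widehat Z=XW^T$ of the output. We may assume that there are exactly $T$ queries in total.

**Step 1: two indistinguishable datasets.** Start with $\mathcal U=0$, and with $X_0$ mapping the first $r$ coordinate vectors to the normalized group indicators. Call the span of these indicators $\mathcal I$.

At query $t$, choose for each $j$ a frame $B_{t,j}$ supported on group $j$. Require it to be orthogonal to the group indicator, to $z$, and to all $A_s$ and $B_{s,j}$ with $s<t$. This imposes at most $2+2q(t-1)$ linear constraints in dimension $2qT+3$, so such a frame exists. Apply Lemma 2 with

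$$B_t=r^{-1/2}\sum_jB_{t,j},$$

and call the resulting frame $A_t$. After $t$ queries, the codimensions of $\mathcal Q$ and $\mathcal K$ are $d-r-qt$ and twice that number. The lemma therefore applies throughout.

Let $\mathcal A$ and $\mathcal B$ be the spans of all the $A_t$ and all the $B_t$. We have an orthogonal decomposition

$$\mathbb R^N=\mathcal I\oplus\mathcal A\oplus\mathcal B\oplus\mathcal E.$$

Split $\mathcal E$ into orthogonal halves $\mathcal E_+$ and $\mathcal E_-$. Complete $X_0$ to $X_\pm$ by mapping $\mathcal Q^\perp$ isometrically onto $\mathcal E_\pm$. Every answer is correct for both matrices, so both give the same $\widehat Z$.

Let $P_\pm=X_\pm X_\pm^T$ and $R_\pm=2P_\pm-I$. Both reflections fix $\mathcal I$ pointwise, exchange $A_t$ with $B_t$, and preserve $\mathcal E$. On $\mathcal E$ we have $R_-=-R_+$.

**Step 2: the linearized problem.** Let $\Pi_j$ be the coordinate projection onto group $j$. For $Z\in\mathbb R^{N\times m}$, define

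$$\mathbf HZ=\sum_j\Pi_jZH_j,\qquad \mathbf SZ=\sum_j\Pi_jZS_j.$$

Put $\Gamma=z\xi^T$. Let $\Delta_\pm$ be the unique solution of

$$P_\pm\Delta_\pm=\Delta_\pm,\qquad P_\pm(\mathbf H\Delta_\pm-\Gamma)=0.$$

We will show that $\|\Delta_+-\Delta_-\|\ge D$. Define

$$w_\pm=\lambda\Delta_\pm-(\mathbf H\Delta_\pm-\Gamma),\qquad\text{so that}\qquad R_\pm w_\pm=\lambda\Delta_\pm+(\mathbf H\Delta_\pm-\Gamma).$$

Both $\|w_+-w_-\|$ and $\|R_+w_+-R_-w_-\|$ are at most $h\|\Delta_+-\Delta_-\|$. Write $P_{\mathcal E}$ for the orthogonal projection onto $\mathcal E$, and similarly for the other subspaces. Since $P_{\mathcal E}(R_+w_+-R_-w_-)=R_+P_{\mathcal E}(w_++w_-)$, we get

$$\|P_{\mathcal E}w_+\|\le h\|\Delta_+-\Delta_-\|.\tag{4}$$

Now write $w=w_+$ and $R=R_+$. Eliminating $\Delta_+$ gives

$$w=\mathbf SRw+f,\qquad f=(I+\mathbf S)\Gamma=z\xi^T(I+S_1),\qquad\|f\|\ge1-\rho.\tag{5}$$

The projection $P_{\mathcal I}$ commutes with $\mathbf S$ and annihilates $f$. Hence $P_{\mathcal I}w=\mathbf SP_{\mathcal I}w$, which forces $P_{\mathcal I}w=0$. We can therefore write

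$$w=\sum_{t=1}^TA_t\Xi_t+l,\qquad l=P_{\mathcal B}w+P_{\mathcal E}w.$$

By (a), $B_s^T\mathbf S(B_t\Xi)=\mathbf 1_{s=t}\,\Xi\,r^{-1}\sum_jS_j=0$. Also $P_{\mathcal B}f=0$. Projecting (5) onto $\mathcal B$ thus gives $\|P_{\mathcal B}w\|\le\rho\|l\|$. Together with (4), this yields

$$\|l\|\le\frac h{1-\rho}\|\Delta_+-\Delta_-\|.\tag{6}$$

**Step 3: each query captures little of the solution.** For $0\le t\le T$, define

$$f_t=f+\sum_{s\le t}\big(\mathbf S(B_s\Xi_s)-A_s\Xi_s\big),\qquad E_t=\sum_{s>t}\|\Xi_s\|^2.$$

By (5), $f_T=l-\mathbf SRl$, so $\|f_T\|\le2\|l\|$. The choice of frames ensures that

$$B_{s,j}^Tf_t=0\qquad\text{whenever }s>t.\tag{7}$$

We bound $\|f_t\|$ from both sides. For the upper bound, consider the identity

$$f_t+\mathbf S\sum_{s>t}B_s\Xi_s=f_T+\sum_{s>t}A_s\Xi_s.$$

The two terms on the left are orthogonal by (7). Using (b),

$$\|f_t\|^2+(1-\nu)E_t\le\big(\|f_T\|+\sqrt{E_t}\big)^2\le(1+\nu)E_t+(1+\nu^{-1})\|f_T\|^2.$$

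Setting $\psi_t=E_t+\|f_T\|^2/\nu^2$, we obtain

$$\|f_t\|^2\le2\nu\psi_t.\tag{8}$$

For the lower bound, let $t\ge1$. Applying (7) to $f_{t-1}$ gives

$$B_{t,j}^Tf_t=r^{-1/2}(\Xi_tS_j-M_j\Xi_t),\qquad M_j=\sqrt r\,B_{t,j}^TA_t.$$

The frames $B_{t,1},\dots,B_{t,r}$ are mutually orthogonal, so (c) implies

$$\|f_t\|^2\ge\gamma\|\Xi_t\|^2.\tag{9}$$

By (8) and (9), $\psi_{t-1}=\psi_t+\|\Xi_t\|^2\le(1+2\nu/\gamma)\psi_t$. Consequently,

$$(1-\rho)^2\le\|f_0\|^2\le2\nu\psi_0\le\frac2\nu e^{2\nu T/\gamma}\|f_T\|^2.$$

Condition (b) gives $\nu\ge1-\rho^2\ge(1-\rho)^2$. Combining these bounds with (6),

$$\|\Delta_+-\Delta_-\|\ge\frac{1-\rho}{2h}\|f_T\|\ge\frac{(1-\rho)^3}{2\sqrt2\,h}e^{-\nu T/\gamma}\ge D.$$

**Step 4: return to the nonlinear loss.** Let $\mathcal L(Z)=\sum_i[\Phi(Z_i)-\langle y_i,Z_i\rangle]$, where $Z_i$ is row $i$ of $Z$. This function is $\mu$-strongly convex on the unit ball around $Z^0$, and $\nabla\mathcal L(Z^0)=-\tau\Gamma$. Since $\tau\le\mu/4$, its values on the boundary of that ball exceed $\mathcal L(Z^0)$.

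The matrix $Z^0$ lies in both subspaces $\{Z:P_\pm Z=Z\}$. On each subspace, $\mathcal L$ therefore has a unique minimizer $Z_\pm$, and strong convexity gives

$$\|Z_\pm-Z^0\|\le\tau/\mu\le1/4.$$

Expanding the equation $P_\pm\nabla\mathcal L(Z_\pm)=0$ around $Z^0$ gives

$$\|P_\pm\mathbf H(Z_\pm-Z^0-\tau\Delta_\pm)\|\le\frac{L_2\tau^2}{2\mu^2}.$$

Since $\mathbf H\succeq\mu I$, it follows that

$$\|Z_\pm-Z^0-\tau\Delta_\pm\|\le\frac{L_2\tau^2}{2\mu^3}\le\frac{\tau D}4.$$

Thus $\|Z_+-Z_-\|\ge\tau D/2$, and $\widehat Z$ is at distance at least $\tau D/4$ from one of the two minimizers. Use strong convexity up to that distance and convexity beyond it. The excess of $\mathcal L$ on the corresponding dataset is at least

$$\frac{\mu\tau^2D^2}{32}\ge\frac{\mu^7D^4}{512L_2^2}.$$

Dividing by $N$ completes the proof. ∎

### A.3. Proofs of the Main Results

**Proof of Theorem 1.**

*Upper bound.* With $d$ queries the algorithm can read all columns of $X$. For the other term, note that $\tilde g$ is the gradient of

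$$\widetilde\Phi(u)=\min_\theta\Big\{\theta+\sum_a\phi(u_a-\theta)\Big\}.$$

Its Hessian has quadratic form $v\mapsto\min_s\sum_a\phi''(u_a-\theta)(v_a-s)^2$. For $v\in\mathbb S$, this lies between $\|v\|^2/\kappa$ and $\|v\|^2$.

On matrices with columns in $\mathbb S$, the modified loss is therefore $1$-smooth and $1/\kappa$-strongly convex in the norm $\|W\|_{\widehat\Sigma}^2=\frac1n\sum_i\|Wx_i\|^2$. The iterates stay in this space. Moreover, $\tilde g=g$ wherever all probabilities are at least $1/\kappa$, so $W^*$ also minimizes the modified loss.

Algorithm 1 is the accelerated gradient method in this norm. By Nesterov (2004, Section 2.2), its excess modified loss after $t$ steps is at most $\frac12(1+\kappa^{-1})(1-\kappa^{-1/2})^t\|W^*\|_{\widehat\Sigma}^2$. Regularity gives $\|W^*\|_{\widehat\Sigma}^2\le k\log^2\kappa$. The original loss is also $1$-smooth, so

$$\ell_n(W_t)-\ell_n(W^*)\le\tfrac12\|W_t-W^*\|_{\widehat\Sigma}^2\le k\kappa\log^2\kappa\cdot e^{-t/\sqrt\kappa}.$$

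This proves the upper bound.

*Lower bound: the hard points.* We apply Proposition 1 to the logistic potential on $\mathbb S$, so $m=k-1$. Constants below may depend on $k$, and $\kappa$ is large. Put

$$\delta=1/\lfloor\kappa/8\rfloor,\qquad\alpha=(1-(k-2)\delta)/2.$$

For each ordered pair of distinct classes, take the probability vector with mass $\alpha$ on each of those two classes and $\delta$ on every other class. Add $k(k-3)$ copies of the uniform vector. This gives $r=2k(k-2)$ vectors $p_j$. Let $u_j\in\mathbb S$ be their scores, so that $H_j=\operatorname{diag}(p_j)-p_jp_j^T$.

For the pair $(a,b)$, the eigenvalues on $\mathbb S$ are:

- $\alpha$, in direction $e_a-e_b$;
- $k\alpha\delta$, with multiplicity one;
- $\delta$, with multiplicity $k-3$.

For the uniform vector, all $k-1$ eigenvalues equal $1/k$. In total, $k(k-1)(k-2)$ eigenvalues lie in $[\delta,k\delta/2]$, and equally many lie in $[1/k,1/2]$.

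*Conditions (a) and (b).* Pair each small eigenvalue $\eta$ with a large eigenvalue $\eta'$. Their contribution to $\operatorname{tr}\sum_jS_j$ is

$$\frac{2(\lambda^2-\eta\eta')}{(\lambda+\eta)(\lambda+\eta')}.$$

The trace therefore vanishes for some $\lambda$ with $\lambda^2\in[\delta/k,k\delta/4]$. The symmetric operator $\sum_jS_j$ commutes with all permutations, which act irreducibly on $\mathbb S$. It is thus a multiple of the identity, and hence zero. This is (a).

All ratios $\eta/\lambda$ and $\lambda/\eta'$ are $\Theta(\kappa^{-1/2})$. So (b) holds with both $\nu$ and $1-\rho$ of order $\kappa^{-1/2}$. For the same reason, the operator $S_j$ belonging to $(a,b)$ is within $O(\kappa^{-1/2})$ of the transposition

$$J_{ab}=I-(e_a-e_b)(e_a-e_b)^T.$$

*Condition (c).* Since $q<k-1$, the map $\Xi$ has a unit vector $v\in\mathbb S$ in its kernel. Then $\|\Xi S_j-M_j\Xi\|\ge\|\Xi S_jv\|$. Each row $\zeta\in\mathbb S$ of $\Xi$ is orthogonal to $v$, so

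$$\sum_{a\ne b}\langle\zeta,J_{ab}v\rangle^2=\sum_{a,b}(\zeta_a-\zeta_b)^2(v_a-v_b)^2=2k\sum_a\zeta_a^2v_a^2+2\|\zeta\|^2.$$

Summing over rows gives $\sum_{a\ne b}\|\Xi J_{ab}v\|^2\ge2\|\Xi\|^2$. For large $\kappa$ it follows that $\sum_j\|\Xi S_jv\|^2\ge\|\Xi\|^2$. Thus (c) holds with $\gamma=1/r$.

*The excess loss.* On the unit balls around the $u_j$, all probabilities are at least $\delta e^{-2}\ge1/\kappa$. We may take $\mu=1/\kappa$, $L_2=O(1)$ and $h=1$. The optimal scores in Proposition 1 lie in these balls, so their fitted probabilities are at least $1/\kappa$. After $T-m$ queries, the excess loss is at least

$$c_k\,\kappa^{-13}\,T^{-1}e^{-C_kT/\sqrt\kappa}\ \ge\ 2\kappa^{-14}e^{-(C_k+1)T/\sqrt\kappa},\tag{10}$$

where we used $T\le\sqrt\kappa\,e^{T/\sqrt\kappa}$.

Take $T=\lfloor c\min\{d,\sqrt\kappa\log(1/\epsilon)\}\rfloor$, with $c>0$ small in terms of $k$. Since $\kappa^{-14}\ge\epsilon^{14/15}$, the bound (10) exceeds $2\epsilon$. The construction uses $d_0=r(qT+2)\le d$ features, and $T-m\ge T/2$.

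*One-hot labels and exactly $d$ features.* Choose $\xi=(e_1-e_2)/\sqrt2$ and a rational $\tau$. The vectors $p_{j(i)}+\tau z_i\xi$ are rational probability vectors, and their projections onto $\mathbb S$ are the labels (3). Replace each example by $K$ copies whose one-hot labels have these frequencies, where $K$ is a common denominator. The average loss is unchanged.

Next add $d-d_0$ features. Each is the indicator of its own $k$ new examples, one from each class, on which all other features vanish. These examples have fitted probabilities $1/k$. Take $K$ large enough that the old examples form at least half of the dataset. The excess loss then still exceeds $\epsilon$. The dataset is $\kappa$-regular, and $\widehat\Sigma$ is a fixed diagonal matrix.

A query on the enlarged dataset can be answered with one query on the original dataset: compose $F$ with the duplication of rows, and minimize out the coefficients of the new, known features. This partial minimum is attained and finite everywhere, because a finite convex function has the same recession directions at every point. The result again satisfies Definition 1, so the lower bound transfers. ∎

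**Proof of Corollary 1.** Use the same instances with $T=\lfloor c\sqrt\kappa\log(1/\epsilon)\rfloor$ and no added features. Rescale the first $r$ features to be zero-one group indicators. This known change of coordinates does not affect the query model, and now $\|x_i\|\le\sqrt2$.

The optimal coefficients of the indicators are the group averages of the optimal scores. They lie within $1/4$ of the $u_j$, which have norm $O_k(\log\kappa)$. The remaining coefficients have total norm at most $1/4$. After dividing all features by $\sqrt2$, we have $\|x_i\|\le1$ and $\|W^*\|=O_k(\log\kappa)$.

Set $\kappa=e^{c'\beta}$, with $c'\le1/15$ small enough that $\|W^*\|\le\beta$. Then $\epsilon\le\kappa^{-15}$, and the lower bound just proved applies. ∎

**Proof of Theorem 2.** Under a splitting, the substitution $W=\Psi W'$ separates the loss into at most $k$ strongly convex problems, one for each block. Each is a valid query if its block has size at most $q$. This proves part 1.

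For the upper bound in part 2, Generalized Least Squares is gradient descent with step $1/L$ in the $\widehat\Sigma$ norm. It contracts the excess loss by a factor $1-\mu/L$ for every $k$ scalar regressions. The initial excess is at most $(Y+\|g(0)\|)^2/(2\mu)$.

For the lower bound, choose a splitting with the largest number of blocks. No block splits further, and some block has size $m>q$. Give every other block the labels $\nabla\Phi_b(0)$. Excess losses add across blocks, so we may assume that $\Phi$ is defined on $\mathbb R^m$ and has no nontrivial splitting.

Choose $u_1,\dots,u_r$ whose Hessians $H_j$ span the same linear space as all Hessians of $\Phi$. Over positive definite $\Lambda$, consider

$$\sum_j\log\det(\Lambda+H_j)-\frac r2\log\det\Lambda.$$

This function is at least $r\sum_i[\log(\lambda_i+\mu)-\frac12\log\lambda_i]$, where the $\lambda_i$ are the eigenvalues of $\Lambda$. It tends to infinity if any eigenvalue tends to zero or to infinity. It therefore has a minimizer, at which

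$$\sum_j(\Lambda+H_j)^{-1}=\frac r2\Lambda^{-1}.$$

Replace $\Phi$ by $\Phi(\Lambda^{-1/2}\,\cdot\,)$ and $u_j$ by $\Lambda^{1/2}u_j$. In these coordinates, $\sum_j(I+H_j)^{-1}=\frac r2I$. With $\lambda=1$ we have $S_j=2(I+H_j)^{-1}-I$, so (a) holds. Condition (b) holds with $\nu=1$ and some $\rho<1$.

Suppose (c) fails for every $\gamma>0$. By compactness, there are $\Xi\ne0$ and matrices $M_j$ with $\Xi S_j=M_j\Xi$ for all $j$. Since $q<m$, the kernel of $\Xi$ is a nonzero proper subspace. It is invariant under every $S_j$, hence under every $H_j$, and hence under every Hessian of $\Phi$. By symmetry, the mixed second derivatives between this subspace and its orthogonal complement vanish everywhere. Thus $\Phi$ splits, which is a contradiction.

Since $\Phi$ is $C^3$, a finite $L_2$ exists, and Proposition 1 applies with constants depending only on $\Phi$. The labels (3) are bounded independently of $T$, also after undoing the changes of coordinates. After $T-m$ queries, the excess loss is at least $e^{-C_\Phi T}$. Accuracy $\epsilon$ therefore requires $\Omega_\Phi(\log(1/\epsilon))$ queries. ∎
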